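# Feedback or non-stationarity? A phase transition in the sample size needed to tell multivariate GARCH from time-varying volatility matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many returns are needed to distinguish a multivariate GARCH-type process with Student innovations from independent Gaussian vectors whose volatility matrix is an unrestricted function of time. The dimension is fixed, and the volatility recursion is analytic with geometrically fading memory, which covers stable BEKK, CCC and DCC models. Let $\alpha$ be the strength of the feedback and $\nu$ the number of degrees of freedom. When $\nu\to\infty$ with $\alpha\nu=a$ fixed, there is a critical constant $a^*$, given by a semidefinite condition on the linearised recursion. For $a>a^*$, the required sample size is of order $\alpha^{-2}$, and is attained by a test of Haar-Fisz type. For $a<a^*$, it is at least $\exp(c/\alpha)$. In the scalar BEKK model with parameter $\beta\in(0,1)$, which includes GARCH(1,1), we have $a^*=(1+\beta)/2$, and the exponential order is exact if $a\ne\beta$. When $\nu>2$ is fixed and $\alpha\to0$, at least a multiple of $\{\alpha\log(1/\alpha)\}^{-\nu/2}$ observations are needed, and in the scalar model a multiple of $\alpha^{-\nu/2}$ suffices. The lower bounds use volatility paths which change at every date.

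## 1 Introduction

Volatility clustering in financial returns has two competing explanations. In GARCH-type models, a large return causes later volatility to be high. Multivariate examples are the BEKK (Engle and Kroner, 1995), CCC (Bollerslev, 1990) and DCC (Engle, 2002) models, commonly fitted with Student innovations (Bollerslev, 1987). In non-stationary linear models, returns are independent and their volatility follows a path which they do not influence. Diebold (1986), Lamoureux and Lastrapes (1990), Mikosch and Stărică (2004) and Stărică and Granger (2005) argue that the second mechanism is easily mistaken for the first.

Fryzlewicz (2010) bases a Haar-Fisz estimator of volatility matrices on the second explanation, with Gaussian innovations. He asks whether GARCH-type non-linearity is needed once stationarity is given up, and shows that the linear model reproduces the persistent autocorrelations of products of returns. However, matching a list of stylised facts leaves open whether some other statistic separates the two mechanisms. This work considers all statistics at once, and determines how long a record they need.

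Existing tests for feedback under non-stationarity restrict the volatility path. Patilea and Raïssi (2014) take it to be piecewise Lipschitz with finitely many pieces, and Truquet (2017) works with smoothly varying coefficients. Other authors compare GARCH with particular stochastic volatility models. Wang (2002) shows that GARCH is not asymptotically equivalent to its diffusion limit, and Brown et al. (2003) recover equivalence at lower sampling frequencies. Carnero et al. (2004) compare the two families through kurtosis and the autocorrelations of squares. Closest to our lower bounds are the conjugate models of Shephard (1994), Uhlig (1997) and Windle and Carvalho (2014), in which a latent volatility yields exponentially weighted moving averages as exact forecasts; see also Hansen and Tong (2026) on observation-driven updates as posterior means. These exact representations rely on special algebraic structure, which we do not assume.

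A feedback coefficient $\alpha$ produces autocorrelations of order $\alpha$, so one might expect $\alpha^{-2}$ observations to settle the matter. We show that this depends sharply on the tails of the innovations. For analytic recursions with geometrically fading memory, in any fixed dimension, our results are as follows.

- Let $\nu\to\infty$ with $\alpha\nu=a$. We identify a critical constant $a^*$ such that, for $a>a^*$, order $\alpha^{-2}$ observations are necessary and sufficient. The test has guaranteed finite-sample size under every volatility path.
- For $a<a^*$, the law of $\exp(c/\alpha)$ consecutive GARCH returns is exponentially close in total variation to a mixture of non-stationary Gaussian laws. Thus, on an open set of parameters, no test based on a polynomial number of observations separates the two explanations.
- For fixed $\nu>2$ and $\alpha\to0$, at least order $\{\alpha\log(1/\alpha)\}^{-\nu/2}$ observations are needed.
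- In the scalar BEKK model, the exponential bound is sharp up to the constant in the exponent if $a\neq\beta$, and the last bound is sharp up to the logarithm.

The lower bounds rest on one analytic result, Lemma A.2. It represents the exponential of a strictly convex analytic function with short-range interactions, in exponentially many variables, as the Laplace transform of a *positive* measure, with exponentially small relative error near the origin.

Section 2 sets out the models and a Fisz-type inequality. Section 3 contains the main results, and Section 4 computes $a^*$ in two examples. All proofs are collected in the Appendix.

## 2 Motivation

### 2.1 The two multivariate models

Fix the dimension $p$. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\langle U,V\rangle=\operatorname{tr}UV$ and norm $|U|$. We identify $\mathbb S$ with $\mathbb R^q$, $q=p(p+1)/2$, through an orthonormal basis. For any real or complex vector, $|\cdot|_\infty$ is the largest modulus of a coordinate.

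The *non-stationary linear model* $\mathcal N_T$ consists of all laws under which $X_1,\dots,X_T$ are independent and $X_t\sim N(0,\Sigma_t)$, with arbitrary positive definite $\Sigma_t$. This is the Gaussian model of Fryzlewicz (2010), with no limit on the number of jumps.

The *feedback model* $P_{\alpha,\nu}$ is
$$X_t=H_t^{1/2}\varepsilon_t,\qquad H_t=\mathcal H(\alpha X_{t-1}X_{t-1}^\top,\dots,\alpha X_1X_1^\top,0,0,\dots),\tag{1}$$
where the $\varepsilon_t$ are i.i.d. with density proportional to $(1+|x|^2/\nu)^{-(\nu+p)/2}$, $\nu>2$. The map $\mathcal H$ is measurable, takes positive definite values, and does not depend on $\alpha$ or $\nu$. As $\mathcal N_T$ is invariant under linear changes of coordinates, we take $\mathcal H(0)=I$. Write $\mathcal H_k(u_1,\dots,u_k)=\mathcal H(u_1,\dots,u_k,0,\dots)$ and $\mathcal H_0=I$.

**Assumption 2.1** *There are $r_0,C_0>0$ and $\rho\in(0,1)$ such that each $\mathcal H_k$ agrees on $|u|_\infty<r_0$ with a function holomorphic in that complex polydisc, and $|\mathcal H_k-\mathcal H_{k-1}|\le C_0\rho^k$ throughout the polydisc.*

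To verify the assumption, suppose that $H_t=J(z_t)$ and $z_{t+1}=G(z_t,\alpha X_tX_t^\top)$, with $z_1=z^*=G(z^*,0)$. Let $G$ and $J$ be analytic near this fixed point, and let $\partial_zG(z^*,0)$ have spectral radius below one. In a suitable norm, $G(\cdot,u)$ is then a uniform contraction of a small complex ball for all small complex $u$, which gives the assumption. This covers stable BEKK, CCC and DCC recursions of any order. The simplest example is the *scalar BEKK model*
$$H_{t+1}=(1-\beta)I+\alpha X_tX_t^\top+\beta H_t,\qquad H_1=I,\qquad 0<\beta<1,\tag{2}$$
which is GARCH(1,1) when $p=1$.

Our object of study is the required sample size
$$T^*=\min\Big\{T:\ \text{some test }\phi\text{ satisfies }\sup_{Q\in\mathcal N_T}\mathbb E_Q\phi+\mathbb E_{P_{\alpha,\nu}}(1-\phi)\le\tfrac12\Big\},$$
with $\min\emptyset=\infty$. The test may use $\alpha$, $\nu$ and $\mathcal H$. A bound on the size over $\mathcal N_T$ also holds for mixtures of its members. Therefore $T^*$ is unchanged if we add to the null hypothesis all volatility processes independent of the innovations, or Student innovations with arbitrary volatility paths.

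### 2.2 A stylised fact which non-stationarity cannot produce

For a single series, the finest-scale Haar-Fisz coefficient is, up to scaling, $f=(X_1^2-X_2^2)/(X_1^2+X_2^2)$. Under constant volatility, it has a rescaled beta distribution with $\mathbb Ef^2=1/2$ (Fryzlewicz et al., 2006). Changes in volatility can only increase $\mathbb Ef^2$, whereas feedback can decrease it. We now give a matrix version of the first statement.

Let $\mathfrak L$ be the linear span of the operators $(vv^\top)\otimes(vv^\top)$ on $\mathbb S$, for $v\in\mathbb R^p$. Call a self-adjoint operator $W=(W_{st})$ on $\mathbb S^n$ *admissible* if

- $W\succeq0$;
- $W$ annihilates the constant sequences $(V,\dots,V)$;
- $W_{tt}\in\mathfrak L$ for each $t$.

With $Z=(X_1X_1^\top,\dots,X_nX_n^\top)$, define the bounded statistic
$$\psi_W=\frac{\langle Z,WZ\rangle-\frac23\sum_t\langle Z_t,W_{tt}Z_t\rangle}{\big(\sum_t|X_t|^2\big)^2}.$$
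Apart from a diagonal correction, this is a sum of squared contrasts of product returns, each divided by a local sum as in the Fisz transform. For $p=1$, $n=2$ and the Haar contrast $(1,-1)$, it equals $\frac23(f^2-\frac12)$.

**Proposition 2.1** *Let $W$ be admissible.*

*(a) We have $\mathbb E\psi_W\ge0$ under every law in $\mathcal N_n$.*

*(b) If the $X_t$ are i.i.d. $N(0,I)$, then for some $c_0>0$ and all $V\in\mathbb S^n$,*
$$\mathbb E\psi_W=\mathbb E\{\psi_W\langle V,Z\rangle\}=0,\qquad \mathbb E\{\psi_W\langle V,Z\rangle^2\}=c_0\langle V,WV\rangle.$$

Part (a) is a self-normalised relative of the moment-matrix inequalities for mixtures in Lindsay (1989).

## 3 Sample size needed to detect feedback

### 3.1 Case of nearly Gaussian innovations

Let $\mathcal A_k:\mathbb S\to\mathbb S$ be the derivative of $\mathcal H_k$ with respect to $u_k$ at zero, and put
$$\mathcal K(\theta)=\sum_{k\ge1}\big(\mathcal A_ke^{-ik\theta}+\mathcal A_k^*e^{ik\theta}\big).$$
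Let $\mathfrak G=\mathrm{Id}+\mathfrak L^\perp$ be the set of self-adjoint operators $\mathcal G$ on $\mathbb S$ such that $\langle xx^\top,\mathcal G(xx^\top)\rangle=|x|^4$ for all $x$. These are the Gram matrices of the polynomial $|x|^4$; see Choi et al. (1995). The critical constant is
$$a^*=\sup\{a\ge0:\ \text{for some }\mathcal G\in\mathfrak G,\ \ \mathcal G+a\mathcal K(\theta)\succeq0\ \text{ for all }\theta\}.\tag{3}$$

Taking $\mathcal G=\mathrm{Id}$ shows that $a^*>0$. For $x\sim N(0,I)$, the operator $\mathcal E=\mathbb E\{(xx^\top)\otimes(xx^\top)\}$ is positive definite, and $\operatorname{tr}(\mathcal G\mathcal E)=p(p+2)$ on $\mathfrak G$. Hence
$$\{\mathcal G\in\mathfrak G:\mathcal G\succeq-C\,\mathrm{Id}\}\ \text{ is compact for every }C.\tag{4}$$
Averaging over $\theta$ shows that any $\mathcal G$ feasible in (3) is non-negative. If some $\mathcal A_k\ne0$, then $\mathcal K(\theta)$ has a negative eigenvalue for some $\theta$, and so $a^*<\infty$.

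**Theorem 3.1** *(Below the critical value.) Let Assumption 2.1 hold, fix $a\in(0,a^*)$ and $\epsilon>0$, and put $\alpha=a/\nu$. There is $c>0$ with the following property. For all large $\nu$ and all $T\le e^{c\nu}$, there is a mixture $Q$ of laws in $\mathcal N_T$, all satisfying $\max_t|\Sigma_t-I|\le\epsilon$, such that*
$$d_{TV}(P_{\alpha,\nu},Q)\le e^{-c\nu}.$$
*In particular, $T^*\ge e^{c\nu}$.*

Above the critical value, we use the following test at level $\delta\in(0,1)$.

1. Split the sample into $J$ consecutive blocks of length $n$.
2. Compute $\psi_W$ on each block, obtaining $\psi_1,\dots,\psi_J$.
3. Reject the linear model if $\sum_j\psi_j\le-\|\psi_W\|_\infty\{2J\log(1/\delta)\}^{1/2}$.

**Theorem 3.2** *(Above the critical value.) Let Assumption 2.1 hold, fix $a>a^*$, and put $\alpha=a/\nu$. There are $n$ and an admissible $W$, depending only on $a$ and $(\mathcal A_k)$, such that:*

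*(a) The test has size at most $\delta$ over $\mathcal N_{nJ}$, for every $J$.*

*(b) For some $C$ and all large $\nu$, its power with $J=\lceil C\nu^2\rceil$ is at least $1-\delta$.*

*Moreover, $c\nu^2\le T^*\le C'\nu^2$ for some $c,C'>0$ and all large $\nu$.*

The constant $a^*$ has a simple heuristic meaning. For a random volatility path near $I$ to reproduce the fourth moments of (1), its spectral density would have to be proportional to $\mathcal G+a\mathcal K(\theta)$. The term $\mathcal K$ is dictated by the feedback, while $\mathcal G$ is the variance made available by the excess kurtosis of the innovations. One return per date determines $\mathcal G$ only up to $\mathfrak L^\perp$, a freedom which is absent when $p=1$.

Theorem 3.2 exploits the fact that a spectral density cannot be negative. Theorem 3.1 says that, away from $a=a^*$, this is the only obstruction visible in samples of polynomial length. Neither higher moments nor the non-linear part of $\mathcal H$ supply another.

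### 3.2 Case of fixed degrees of freedom

If $\nu$ is fixed and $\alpha\to0$, then $\alpha\nu$ is eventually subcritical. The lower bound is now a power of $\alpha$, with an exponent which grows with $\nu$.

**Theorem 3.3** *(Fixed tails.) Let Assumption 2.1 hold and fix $\nu>2$. There is $C$ such that, for all small $\alpha$ and all $T$, some mixture $Q$ of laws in $\mathcal N_T$ satisfies*
$$d_{TV}(P_{\alpha,\nu},Q)\le CT\{\alpha\log(1/\alpha)\}^{\nu/2}.$$
*In particular, $T^*\ge c\{\alpha\log(1/\alpha)\}^{-\nu/2}$ for some $c>0$.*

### 3.3 Upper bounds via a single portfolio

In model (2), each coordinate of $X_t$ is itself a GARCH(1,1) process. One coordinate is enough to show that the preceding lower bounds are of the right order.

**Theorem 3.4** *(Scalar BEKK.) Consider model (2), with $\beta\in(0,1)$ fixed.*

*(a) If $\alpha=a/\nu$ with $a>0$ fixed and $a\ne\beta$, then $T^*\le e^{C\nu}$ for all large $\nu$.*

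*(b) If $\nu>2$ is fixed, then $T^*\le C\alpha^{-\nu/2}$ for all small $\alpha$.*

The test waits for a squared return of order $1/\alpha$ and examines the two returns which follow it. By Theorems 3.3 and 3.4(b), the smallest feedback coefficient detectable from $T$ observations is $T^{-2/\nu}$, up to a factor $\log T$.

The argument for (a) fails at $a=\beta$, and we claim no upper bound there. At that value, $H_{t+1}$ is a function of $H_t+X_tX_t^\top/\nu$, as in the conjugate filters of Shephard (1994) and Uhlig (1997).

## 4 The critical constant in the examples of the BEKK and DCC models

Consider the DCC model $H_t=D_t\Gamma_tD_t$, where $D_t=\operatorname{diag}(h_{1,t}^{1/2},\dots,h_{p,t}^{1/2})$, the matrix $\Gamma_t$ is $B_t$ rescaled to have unit diagonal, and
$$h_{i,t+1}=1-\beta_1+\beta_1h_{i,t}+c_1\alpha X_{i,t}^2,$$
$$B_{t+1}=(1-\beta_2)I+\beta_2B_t+c_2\alpha D_t^{-1}X_tX_t^\top D_t^{-1}.$$
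Here $D_1=B_1=I$, $\beta_1,\beta_2\in[0,1)$, and $c_1,c_2\ge0$ are not both zero.

**Proposition 4.1** *In model (2), $a^*=(1+\beta)/2$ for every $p$. In the above DCC model with $p\ge2$,*
$$a^*=\frac{p}{s_1+(p-1)\max(s_1,s_2)},\qquad s_j=\frac{2c_j}{1+\beta_j}.$$

When $s_2>s_1$, the choice $\mathcal G=\mathrm{Id}$ gives only $1/s_2<a^*$. The optimisation in (3) therefore matters as soon as feedback acts more strongly on correlations than on marginal volatilities.

For the scalar model, with $\beta$ and $p$ fixed, our findings are summarised below.

| Regime | Required sample size |
|---|---|
| $\nu\to\infty$, $\alpha\nu=a>(1+\beta)/2$ | $T^*\asymp\alpha^{-2}$ |
| $\nu\to\infty$, $\alpha\nu=a<(1+\beta)/2$, $a\ne\beta$ | $\log T^*\asymp\alpha^{-1}$ |
| $\nu>2$ fixed, $\alpha\to0$ | $T^*=\alpha^{-\nu/2+o(1)}$ |

In the usual variance parameterisation, $\alpha\nu$ is $\nu-2$ times the ARCH coefficient. For illustration, $\nu=8$, $\beta=0.9$ and an ARCH coefficient of $0.08$ give $\alpha\nu=0.48$, against $a^*=0.95$. Our constants are not explicit, so this locates the example on the subcritical side without giving a numerical sample size.

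We have not treated $a=a^*$, growing $p$, or $\beta\to1$. Also, the paths in Theorems 3.1 and 3.3 change at every date, so these bounds do not apply to tests which assume smooth volatility or few breaks. They show that, in the subcritical regime, some such assumption is indispensable.

## A Proofs

Below, $c$ and $C$ are positive constants, independent of $T$ and of the asymptotic parameter, which may change from line to line.

By Assumption 2.1 and Cauchy's estimates, $\|\mathcal A_k\|\le C\rho^k$. The $\mathcal H_k$ are uniformly bounded, so restricting them to complex lines through zero gives, for $|u|_\infty\le r_0/2$,
$$|\mathcal H_k(u)-I|\le C|u|_\infty,\qquad\Big|\mathcal H_k(u)-I-\sum_{j\le k}\mathcal A_ju_j\Big|\le C|u|_\infty^2.\tag{5}$$
If $\alpha y$ is below a small constant, then considering the first $t$ with $|X_t|^2>y$ yields
$$P_{\alpha,\nu}\Big(\max_{t\le T}|X_t|^2>y\Big)\le T\,\mathbb P(2|\varepsilon_1|^2>y).\tag{6}$$
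Here $|\varepsilon_1|^2/\nu$ is a ratio of independent $\chi^2_p$ and $\chi^2_\nu$ variables.

If $P$ has density $f$ and $Q$ has density proportional to $\tilde f$, then conditioning both laws on an event $E$ gives
$$d_{TV}(P,Q)\le P(E^c)+Q(E^c)+\frac1{P(E)}\int_E|\tilde f-f|.\tag{7}$$
Finally, if $Q$ is a mixture of null laws, the sum of errors defining $T^*$ is at least $1-d_{TV}(P_{\alpha,\nu},Q)$.

**Proof of Proposition 2.1.** For $X\sim N(0,\Sigma)$, we have $\mathbb E(v^\top X)^4=3(v^\top\Sigma v)^2$. Since $W_{tt}\in\mathfrak L$, the numerator of $\psi_W$ therefore has expectation $\langle\boldsymbol\Sigma,W\boldsymbol\Sigma\rangle$, where $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_n)$.

Let $P_t\succ0$ and $\Sigma_t(s)=(P_t+2sI)^{-1}$. Applying $y^{-2}=\int_0^\infty se^{-sy}ds$ to the denominator,
$$\int\psi_W(x)\,e^{-\frac12\sum_tx_t^\top P_tx_t}\frac{dx}{(2\pi)^{np/2}}=\int_0^\infty s\prod_t\det\Sigma_t(s)^{1/2}\,\langle\boldsymbol\Sigma(s),W\boldsymbol\Sigma(s)\rangle\,ds.$$
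The right-hand side is non-negative, which proves (a).

Now take $P_t=I+\epsilon V_t$. As $W$ annihilates constant sequences, the right-hand side is
$$\epsilon^2\langle V,WV\rangle\int_0^\infty s(1+2s)^{-4-np/2}ds+O(\epsilon^3).$$
The left-hand side is $\mathbb E\{\psi_We^{-\epsilon\langle V,Z\rangle/2}\}$. Comparing powers of $\epsilon$ proves (b). □

Gaussian scale mixtures are Laplace transforms in the squared observations (Andrews and Mallows, 1974), so our task is to construct Laplace transforms. The first lemma does so for one block of variables. Case (i) is a localised form of saddlepoint inversion (Daniels, 1954).

**Lemma A.1** *Let $0<r\le1/2$. Let $\varphi$ be holomorphic on $\{z\in\mathbb C^d:|z|_\infty<8r\}$, real on real arguments, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put $\Psi(z)=\frac12\sum_jz_j^2+\varphi(z)$. Suppose that one of the following holds on the polydisc:*

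*(i) $d\le\lambda^{1/5}$ and $\max_j\sum_k|\partial_j\partial_k\varphi|\le1/2$;*

*(ii) $d\le\lambda^2$ and $\lambda|\varphi|\le1/2$.*

*If $\lambda\ge\lambda_0(r)$, there is a finite positive measure $\mu$ on $[-r,r]^d$ such that, for all real $w$ with $|w|_\infty\le r/3$,*
$$\Big|e^{-\lambda\Psi(w)}\int e^{\lambda\xi\cdot w}\mu(d\xi)-1\Big|\le e^{-c(r)\lambda}.$$

**Proof.** *Case (i).* Throughout, factors $\lambda^{Cd}=e^{o(\lambda)}$ are absorbed into $e^{-c\lambda}$. The real Hessian of $\Psi$ has eigenvalues in $[1/2,3/2]$. For $v,\tau\in[-2r,2r]^d$, Taylor's formula gives
$$\operatorname{Re}\Psi(v+i\tau)\le\Psi(v)-|\tau|^2/4.\tag{8}$$
Let $\chi(\tau)=\prod_j\chi_0(\tau_j)$, where $\chi_0$ is smooth, even, $[0,1]$-valued, equal to one on $[-r,r]$ and supported in $[-2r,2r]$. For $v\in[-2r,2r]^d$, define the real function
$$g_v(\xi)=\Big(\frac\lambda{2\pi}\Big)^d\int\chi(\tau)\exp\big[\lambda\{\Psi(v+i\tau)-\xi\cdot(v+i\tau)\}\big]d\tau.$$
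Fix $w$, and put $L_\xi(v)=\Psi(v)-\xi\cdot v$ and $D(\xi)=g_w(\xi)e^{-\lambda L_\xi(w)}$. By Fourier inversion, $\int D(\xi)d\xi=1$.

*Changing the contour.* On the exponential factor, $\partial/\partial v_j=-i\,\partial/\partial\tau_j$. Integration by parts moves this derivative onto $\chi$, whose derivatives vanish for $|\tau|<r$. By (8), $|\partial g_v(\xi)/\partial v_j|\le e^{-c\lambda}e^{\lambda L_\xi(v)}$. As $L_\xi$ is convex, integrating along a segment gives
$$|g_v(\xi)-g_w(\xi)|\le e^{-c\lambda}e^{\lambda L_\xi(w)}\quad\text{whenever }L_\xi(v)\le L_\xi(w).\tag{9}$$

*Outside the cube.* Suppose that $|\xi_j|>r$, and let $v=w+(r/3)\operatorname{sign}(\xi_j)e_j$. Since $|\nabla\Psi(w)|_\infty\le r/2$,
$$L_\xi(v)\le L_\xi(w)-r^2/6+r^2/12.$$
Together with (8) and (9), this gives $|D(\xi)|\le e^{-c\lambda}$.

We also need decay in $\xi$. The function $\tau\mapsto e^{\lambda\{\Psi(w+i\tau)-\Psi(w)\}}$ is bounded by a constant on polydiscs of radius $1/(\lambda d)$ around points of $[-2r,2r]^d$. Its derivatives of order at most two in each variable are therefore at most $\lambda^{Cd}$. Integration by parts gives $|D(\xi)|\le\lambda^{Cd}\prod_j(1+\xi_j^2)^{-1}$. Taking the geometric mean of the two bounds, with weights $1/4$ and $3/4$, we obtain
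$$\int_{|\xi|_\infty>r}|D(\xi)|\,d\xi\le e^{-c\lambda}.\tag{10}$$

*Inside the cube.* If $|\xi|_\infty\le r$, the map $v\mapsto\xi-\nabla\varphi(v)$ is a contraction of $[-2r,2r]^d$ in the sup norm. Its fixed point $v(\xi)$ minimises $L_\xi$. Set $\mu(d\xi)=g_{v(\xi)}(\xi)\,d\xi$ on $[-r,r]^d$, and note that $\mu$ does not depend on $w$. The required estimate follows from (9), (10) and $\int D=1$.

*Positivity.* Let $B$ be the Hessian of $\Psi$ at $v(\xi)$. Then $g_{v(\xi)}(\xi)$ is a positive multiple of
$$\int\chi(\tau)\exp\{-\lambda\tau^\top B\tau/2+\lambda R(\tau)\}\,d\tau.$$
Cauchy's estimate, applied to $z\mapsto\tau^\top\nabla^2\varphi(z)\tau$, gives $|R(\tau)|\le C|\tau|^3$ with $C$ depending only on $r$. On the ball $|\tau|\le\lambda^{-3/8}$ we have $\lambda|R|=o(1)$, so the integrand has positive real part there. The sub-cube $|\tau|_\infty\le1/\lambda$ contributes at least $\lambda^{-d}/4$. By (8), the exterior of the ball contributes at most $2^d\exp(-\lambda^{1/4}/4)$ in modulus. This is smaller, because $d\log\lambda=o(\lambda^{1/4})$.

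*Case (ii).* Let $\xi,\tau$ be independent $N(0,I/\lambda)$ vectors. On $[-r,r]^d$, let $\mu$ have density
$$\mathbb E_\tau\{e^{\lambda\varphi(\xi+i\tau)}\mathbb I(|\tau|_\infty\le r)\}$$
with respect to the law of $\xi$. This density is real by symmetry, and positive because $\lambda|\varphi|\le1/2$. With $\zeta=\xi+i\tau$, a Gaussian shift gives
$$\int e^{\lambda\xi\cdot w}\mu(d\xi)=e^{\lambda|w|^2/2}\,\mathbb E\big\{e^{\lambda\varphi(w+\zeta)}\mathbb I(|w+\xi|_\infty\le r,\ |\tau|_\infty\le r)\big\}.$$
The event in the indicator contains $\{|\zeta|_\infty\le r/2\}$, which is invariant under $\zeta\mapsto e^{i\theta}\zeta$. By the mean value property, the latter event contributes exactly $e^{\lambda\varphi(w)}\mathbb P(|\zeta|_\infty\le r/2)$. Its complement has probability at most $de^{-\lambda r^2/8}$, and the result follows. □

Call a function $\Phi$ of $w=(w_1,\dots,w_T)\in(\mathbb C^q)^T$ a *chain* with constants $(r_1,C_1,\rho)$ if
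$$\Phi(w)=\sum_{t=1}^T\sum_{k=0}^{t-1}\phi_{t,k}(w_{t-k},\dots,w_t),$$
where each $\phi_{t,k}$ is holomorphic on $|w|_\infty<r_1$, real on real arguments, and bounded by $C_1\rho^k$. For each $k$, a given date occurs in at most $k+1$ terms. Hence the entries of $\nabla\Phi(0)$ and the absolute row sums of $\nabla^2\Phi(0)$ are at most $C(q,r_1,\rho)C_1$.

Let $g_t(H,w)$ be holomorphic and uniformly bounded on a fixed neighbourhood of $(I,0)$, and real on real arguments. Let $H_t=\mathcal H_{t-1}(\kappa w_{t-1},\dots,\kappa w_1)$ for a fixed $\kappa>0$. Telescoping over $\mathcal H_0,\dots,\mathcal H_{t-1}$, and using Assumption 2.1 and (5), shows that $\sum_tg_t(H_t,w_t)$ is a chain with constants independent of $T$.

**Lemma A.2** *Given $q,r_1,C_1,\rho$ and $\eta,\epsilon>0$, there are $c,\delta,m_0>0$ with the following property. Let $m\ge m_0$ and $T\le e^{cm}$, and let $\Phi$ be a chain with these constants and $\nabla^2\Phi(0)\succeq\eta I$. Then there is a finite positive measure $\mu$ on $\{\xi:|\xi-\nabla\Phi(0)|_\infty\le\epsilon\}$ such that, for all real $w$ with $|w|_\infty\le\delta$,*
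$$\Big|e^{-m\Phi(w)}\int e^{m\langle\xi,w\rangle}\mu(d\xi)-1\Big|\le e^{-cm}.$$

**Proof.** The affine part of $\Phi$ only rescales and translates $\mu$, so we omit it. Let $\tilde\phi_{t,k}$ be $\phi_{t,k}$ minus its Taylor polynomial of degree two. On $|w|_\infty\le r_1/2$, Cauchy's estimates and the Schwarz lemma show that $|\tilde\phi_{t,k}|\le C\rho^k$, and that each of its second partial derivatives is at most $C\rho^k|w|_\infty$.

Put $\ell=\lceil\log^2m\rceil$ and $L=\lceil m\rceil$, and sort the terms by their range $k$.

- Let $\varphi_j$ be the sum of the $\tilde\phi_{t,k}$ with $k\le\ell$ and $(j-1)\ell<t\le j\ell$. It depends on a block $B_j$ of at most $2\ell$ dates.
- Let $\varphi_j'$ be the sum of those with $\ell<k\le L$ and $(j-1)L<t\le jL$. It depends on a block $B_j'$ of at most $2L$ dates.
- The terms with $k>L$ sum to $O(T\rho^m)$.

Each date lies in at most two blocks of each kind. With $\eta'=\eta/5$, we can therefore write
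$$\Phi=\tfrac12\langle w,Aw\rangle+\sum_j\big(\tfrac{\eta'}2|w_{B_j}|^2+\varphi_j\big)+\sum_j\big(\tfrac{\eta'}2|w_{B'_j}|^2+\varphi'_j\big)+O(T\rho^m),$$
where $A\succeq\eta'I$ has bounded absolute row sums. We represent the corresponding factors of $e^{m\Phi}$ separately.

The first factor is $\mathbb Ee^{m\langle\xi,w\rangle}$ with $\xi\sim N(0,A/m)$. Restricting this law to $|\xi|_\infty\le\epsilon/5$ causes a relative error of $\mathbb P(|Aw+\xi|_\infty>\epsilon/5)$. If $\delta$ is small, this is at most $CTe^{-c'm}$.

To the other factors we apply Lemma A.1 with $\lambda=\eta'm$. The Hessian of $\varphi_j/\eta'$ has absolute row sums at most $C|w|_\infty\sum_k(k+1)^2\rho^k$. Thus (i) holds for a small fixed $r$, which we also choose so that $8r\le r_1/2$ and $\eta'r\le\epsilon/5$. Further, $m|\varphi_j'|\le Cm^2\rho^\ell\to0$, so (ii) holds for $\varphi_j'/\eta'$. After rescaling $\xi$ by $\eta'$, each resulting measure is supported in $|\xi|_\infty\le\epsilon/5$, within the coordinates of its block.

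Let $\mu$ be the convolution of all these measures. Each coordinate receives at most five contributions, which gives the support condition. Laplace transforms multiply, so for $\delta\le r/3$ the total relative error is at most $CTe^{-c'm}$, after decreasing $c'$ if necessary. Take $c=c'/3$. □

The construction is explicit. If the terms $\phi_{t,k}$ depend measurably on a parameter, then so does $\mu$.

**Proof of Theorem 3.1.** Choose $a'\in(a,a^*)$ and $\mathcal G'$ feasible for $a'$ in (3). Then $\mathcal G=(a/a')\mathcal G'+(1-a/a')\mathrm{Id}$ lies in $\mathfrak G$, and $\mathcal G+a\mathcal K(\theta)\succeq2\eta\,\mathrm{Id}$ with $2\eta=1-a/a'$.

Put $m=(\nu+p)/2$ and $w_t=x_tx_t^\top/\nu$. The density of $P_{\alpha,\nu}$ is $f(x)=k_Te^{m\Phi(w)}$, where $k_T$ is a constant, $H_t=\mathcal H_{t-1}(aw_{t-1},\dots,aw_1)$, and
$$\Phi(w)=\sum_t\Big[-\log\{1+\operatorname{tr}(H_t^{-1}w_t)\}-\frac{\log\det H_t}{2m}+\frac{\langle w_t,\mathcal Gw_t\rangle-(\operatorname{tr}w_t)^2}2\Big].$$
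The last term may be included because it vanishes on matrices of rank one.

Now regard $\Phi$ as a function of unrestricted symmetric matrices $w_t$. It is a chain with constants independent of $\nu$ and $T$. Each block of its gradient at zero is $-I+O(1/m)$. Its Hessian at zero is the quadratic form
$$\sum_t\langle w_t,\mathcal Gw_t\rangle+2a\sum_{s<t}\langle w_t,\mathcal A_{t-s}w_s\rangle+O(|w|^2/m).$$
By Parseval's identity, this is at least $\eta|w|^2$ for large $m$.

Take $\mu$ from Lemma A.2, with a sufficiently small support radius, and set
$$\tilde f(x)=k_T\int\exp\Big(\frac m\nu\sum_tx_t^\top\xi_tx_t\Big)\mu(d\xi).$$
Its normalisation $Q$ is a mixture of laws in $\mathcal N_T$ with $\Sigma_t^{-1}=-2m\xi_t/\nu$. For large $\nu$, these satisfy $|\Sigma_t-I|\le\epsilon$.

Let $E=\{\max_t|x_t|^2\le\delta\nu\}$, with $\delta$ small. On $E$, we have $|\tilde f/f-1|\le e^{-c'\nu}$. Also, $P_{\alpha,\nu}(E^c)\le CTe^{-c'\nu}$ by (6), and $Q(E^c)\le CTe^{-c'\nu}$ by the Gaussian tail bound. The theorem follows from (7), on taking $c$ small enough. □

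**Proof of Theorem 3.2.** Let $\mathcal K_n$ be the self-adjoint operator on $\mathbb S^n$ with zero diagonal blocks and $(t,s)$ block $\mathcal A_{t-s}$ for $t>s$.

*Choice of $W$.* Fix $a'\in(a^*,a)$, and let $\mathbb V_n=\{V\in\mathbb S^n:\sum_tV_t=0\}$. We claim that for some $n$, no choice of $\mathcal G_1,\dots,\mathcal G_n\in\mathfrak G$ makes $\operatorname{diag}(\mathcal G_t)+a'\mathcal K_n$ non-negative on $\mathbb V_n$.

Suppose otherwise. Evaluate the Hermitian extension of the form at $(e^{it\theta}V)_{t\le n}$, where $V\in\mathbb C^q$ and $\theta=2\pi j/n$ with $0<j<n$. This gives
$$\frac1n\sum_t\mathcal G_t+a'\mathcal K^{(n)}(\theta)\succeq0,$$
where the Fejér means $\mathcal K^{(n)}$ converge uniformly to $\mathcal K$. By (4), the averages $n^{-1}\sum_t\mathcal G_t$ have a limit point in $\mathfrak G$. This point is feasible for $a'$ in (3), a contradiction.

For such an $n$, separate this affine set of quadratic forms on $\mathbb V_n$ from the cone of non-negative forms. We obtain a non-zero $W\succeq0$ on $\mathbb V_n$, which we extend by zero to the constant sequences, such that
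$$\operatorname{tr}[W\{\operatorname{diag}(\mathcal G_t)+a'\mathcal K_n\}]\le0\quad\text{for all }\mathcal G_t\in\mathrm{Id}+\mathfrak L^\perp.$$
This forces $W_{tt}\in\mathfrak L$, so $W$ is admissible. As $\operatorname{tr}W>0$ and $a>a'$,
$$\operatorname{tr}\{W(\mathrm{Id}+a\mathcal K_n)\}<0.\tag{11}$$

*Size.* Statement (a) follows from Proposition 2.1(a) and Hoeffding's inequality.

*Power.* Let $t_H$ and $\phi_H$ be the Student and Gaussian densities with scale matrix $H$. With $y=x^\top H^{-1}x$, Taylor's and Stirling's formulae give, for all $x$,
$$\log\frac{t_H(x)}{\phi_H(x)}=\frac{y^2-2py+p(p-2)}{4\nu}+O\Big(\frac{1+y^3}{\nu^2}\Big).\tag{12}$$
For $|H-I|\le1/2$, we also have
$$\log\frac{\phi_H(x)}{\phi_I(x)}=\tfrac12\langle H-I,xx^\top-I\rangle+O\{|H-I|^2(1+|x|^2)\}.$$

Call a return *moderate* if $|X_t|^2\le\nu^{1/8}$. Consider a block preceded only by moderate returns. If its own returns are moderate, then by (5) and these expansions, its conditional density relative to the standard Gaussian density is
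$$1+\frac1{4\nu}\langle Z,(\mathrm{Id}+a\mathcal K_n)Z\rangle+l(Z)+O(\nu^{-3/2}).$$
Here $l$ is affine, with bounded coefficients depending on the past. Blocks containing an immoderate return contribute $O\{\exp(-c\nu^{1/8})\}$ to the relevant expectations under either law. By Proposition 2.1(b) and (11),
$$\mathbb E(\psi_j\mid\text{past})=\frac{c_0}{4\nu}\operatorname{tr}\{W(\mathrm{Id}+a\mathcal K_n)\}+O(\nu^{-3/2})\le-\frac c\nu.$$

By (6), all of the $O(\nu^2)$ returns are moderate with probability tending to one. The martingale part of $\sum_j\psi_j$ has variance at most $J\|\psi_W\|_\infty^2$. Chebyshev's inequality now gives (b) for $J=\lceil C\nu^2\rceil$ with $C$ large. Taking $\delta=1/4$ yields $T^*\le C'\nu^2$.

*Lower bound.* Let $P'$ be the feedback law modified by setting $H_t=I$ after the first immoderate return. For $T\le\nu^2$, we have $d_{TV}(P_{\alpha,\nu},P')\to0$ by (6).

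Let $P_0$ be the i.i.d. $N(0,I)$ law. The polynomial in (12) has mean zero when $y\sim\chi^2_p$, and hence mean $O(|H-I|)$ when $x\sim N(0,I)$. Therefore the Kullback-Leibler divergence satisfies
$$\mathrm{KL}(\phi_I\,\|\,t_H)\le C(|H-I|^2+\nu^{-2}).$$
By (5), the modified $H_t$ satisfies $\mathbb E_{P_0}|H_t-I|^2\le C\nu^{-2}$. The chain rule gives $\mathrm{KL}(P_0\|P')\le CT/\nu^2$, and Pinsker's inequality gives $T^*\ge c\nu^2$. □

For Theorem 3.3, put $M=(\nu+p)/2$. We use the following standard facts about the Wishart distribution (Muirhead, 1982). For $S\succ0$,
$$\det S^{-M}=\int R(\Lambda)e^{-\langle\Lambda,S\rangle}d\Lambda,\qquad R(\Lambda)\propto\det\Lambda^{(\nu-1)/2}\,\mathbb I(\Lambda\succ0).$$
A matrix $\Xi$ with density proportional to this integrand has the law of $S^{-1/2}\Xi_0S^{-1/2}$, where $\Xi_0$ corresponds to $S=I$. The variables $\operatorname{tr}\Xi_0$ and $1/(\Xi_0^{-1})_{ii}$ are standard gamma, with shapes $pM$ and $(\nu+1)/2$ respectively.

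**Lemma A.3** *Fix $\nu>2$, $K>0$ and $K_1\ge\max(2,2K)$, and let $s=\nu/2+1/4$. For all large $m$ and all $b\in(0,1]$, there is a function $\tilde R$ with $0\le\tilde R\le2R$, vanishing unless $K_1bI\preceq\Lambda\preceq mI$, such that*
$$\det S^M\,e^{Kb^2|S|^2/m}\int\tilde R(\Lambda)e^{-\langle\Lambda,S\rangle}d\Lambda=1+O\big\{\min(1,b|S|)^s+e^{-m/4}\big\},$$
*uniformly over $S\succeq I/2$ with $b|S|\le m$.*

**Proof.** Choose finitely many points in the unit ball of $\mathbb S$ whose values determine polynomials of degree below $\lceil s\rceil$. On these points there is a signed measure $\sigma$, of total variation $O(1/m)$, with the moments needed to ensure that
$$1+\int e^{-\langle U,V\rangle}\sigma(dU)=e^{-K|V|^2/m}+O(|V|^s),\qquad|V|\le1.\tag{13}$$
Let $R_1(\Lambda)=R(\Lambda)+\int R(\Lambda-bU)\sigma(dU)$. Its Laplace transform is $\det S^{-M}$ times the left-hand side of (13) at $V=bS$.

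If $\Lambda\succeq bI$, then $\Lambda-bU\preceq2\Lambda$, so $R(\Lambda-bU)\le CR(\Lambda)$. Hence $0\le R_1\le2R$ on this set, for large $m$. Let $\tilde R$ be the restriction of $R_1$ to $K_1bI\preceq\Lambda\preceq mI$.

Suppose that $b|S|\le1$. The discarded part of the transform, multiplied by $\det S^M$, is at most
$$C\,\mathbb P\{\lambda_{\min}(\Xi)<(K_1+1)b\}+C\,\mathbb P(\operatorname{tr}\Xi>m-1)$$
in modulus. We have $1/\lambda_{\min}(\Xi)\le|S|\operatorname{tr}\Xi_0^{-1}$, and $\mathbb E(\operatorname{tr}\Xi_0^{-1})^s<\infty$ because $s<(\nu+1)/2$. So the first term is $O\{(b|S|)^s\}$. Since $\operatorname{tr}\Xi\le2\operatorname{tr}\Xi_0$, the second is $O(e^{-m/4})$. With (13), this proves the claim in this range.

If $1<b|S|\le m$, the support of $\tilde R$ shows that its transform is at most $2e^{-K_1b|S|/2}\det(S/2)^{-M}$. As $K_1\ge2K$, the left-hand side of the claim is bounded, which is all that is required. □

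**Proof of Theorem 3.3.** Put $a=\alpha\nu$, $m=N\log(1/a)$ and $b=ma$, where the constant $N$ is chosen last. We may assume that $Tb^{\nu/2}$ is below a small constant, as the bound is otherwise trivial.

Let $Y_t=x_tx_t^\top/\nu$, $u_t=aY_t$ and $S_t=H_t+Y_t$. Since $Y_t$ has rank one, the density of $P_{\alpha,\nu}$ is
$$f=k_T\prod_t\det H_t^{M-1/2}\det S_t^{-M}.$$

For $\Lambda=(\Lambda_1,\dots,\Lambda_T)$ with $0\preceq\Lambda_t\preceq mI$, consider the chain
$$\Phi_\Lambda(u)=\sum_t\Big[\frac{M-1/2}m\log\det H_t-\frac{\langle\Lambda_t,H_t\rangle}m+K\operatorname{tr}\{(aH_t+u_t)^2\}\Big],$$
where $H_t=\mathcal H_{t-1}(u_{t-1},\dots,u_1)$. The first two terms contribute a Hessian at zero which is bounded independently of $K$, $\Lambda$ and $m$. The third contributes $2KI+O(Ka)$. Fix $K$ so large that $\nabla^2\Phi_\Lambda(0)\succeq I$ for all small $a$.

The chain constants are then uniform in $\Lambda$, $a$ and $m$. Lemma A.2 provides constants $c,\delta,C_2$, none depending on $N$, and measures $\mu_\Lambda$ supported in $\{\max_t|\xi_t|\le C_2\}$. We decrease $\delta$ so that $\delta\le1/2$ and so that $\max_t|u_t|\le\delta$ implies $|H_t-I|\le1/2$. We then choose $N$ so that
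$$e^{-cm}+e^{-m/4}+e^{-\delta m/2}\le3a^\nu.$$
Taking $N\ge\nu/c$ also ensures the condition $T\le e^{cm}$ of Lemma A.2.

Take $\tilde R$ from Lemma A.3 with $K_1=2\max(1,K,C_2)$, and define
$$\tilde f(x)=k_T\iint\exp\Big(-\sum_t\langle\Lambda_t-b\xi_t,Y_t\rangle\Big)\mu_\Lambda(d\xi)\prod_t\tilde R(\Lambda_t)\,d\Lambda.$$
On the domain of integration, $\Lambda_t-b\xi_t\succeq bI$. Thus $\tilde f$ is integrable, and its normalisation $Q$ is a mixture of laws in $\mathcal N_T$.

Let $E=\{\max_t|u_t|\le\delta\}$. Under each component of $Q$, the variable $\langle\Lambda_t-b\xi_t,Y_t\rangle$ is gamma with shape $p/2$, and it is at least $m|u_t|$. Hence $Q(E^c)\le CTe^{-\delta m/2}$. By (6) and the tail bound $\mathbb P(|\varepsilon_1|^2>y)\le Cy^{-\nu/2}$, we have $P_{\alpha,\nu}(E^c)\le CTa^{\nu/2}$.

On $E$, Lemma A.2 gives
$$\tilde f=\{1+O(e^{-cm})\}\,k_T\prod_t\det H_t^{M-1/2}\,e^{Kb^2|S_t|^2/m}\int\tilde R(\Lambda_t)e^{-\langle\Lambda_t,S_t\rangle}d\Lambda_t.$$
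On this event, $S_t\succeq I/2$, $b|S_t|\le m$ and $|S_t|\le C(1+|\varepsilon_t|^2)$. By Lemma A.3,
$$|\tilde f/f-1|\le(1+Ca^\nu)\prod_t(1+Ce_t)-1,\qquad e_t=\min\{1,b(1+|\varepsilon_t|^2)\}^s+a^\nu.$$
The $e_t$ are i.i.d. under $P_{\alpha,\nu}$, and $\mathbb Ee_t\le Cb^{\nu/2}$ because $s>\nu/2$. It follows that $\int_E|\tilde f-f|\le CTb^{\nu/2}$. An application of (7) completes the proof. □

**Proof of Theorem 3.4.** Put $a=\alpha\nu$. In both regimes, $\alpha':=\alpha\nu/(\nu-2)\to0$, and there are fixed $A,\epsilon>0$ such that eventually
$$a\le A,\qquad(1-a/\beta)^2-1/\nu\ge\epsilon.$$
We prove that $T^*\le e^{C\nu}a^{-\nu/2}$, which gives both statements.

Let $y_t=X_{1,t}^2/\nu$ and $h_t=(H_t)_{11}$. Then $h_{t+1}=1-\beta+\beta h_t+ay_t$, so $h_t\ge1$ can be computed from the data. Consider three consecutive dates, labelled $1,2,3$, and suppose that $h_1\le2$. Given the past, $y=(y_1,y_2,y_3)$ has density $k_\nu F(y)(y_1y_2y_3)^{-1/2}$, where $k_\nu\asymp\nu^{3/2}$ and
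$$F(y)=\prod_{t=1}^3h_t^{\nu/2}(h_t+y_t)^{-(\nu+1)/2}.$$

*Failure of log-convexity.* Let $v=(1/a,-1,a-\beta)$. Moving $y$ by $\pm v$ leaves $h_2+y_2$ and $h_3+y_3$ unchanged, and so
$$\frac{F(y+v)F(y-v)}{F(y)^2}=\Big\{1-\frac1{(ah_1+ay_1)^2}\Big\}^{-\frac{\nu+1}2}\Big(1-\frac1{h_2^2}\Big)^{\frac\nu2}\Big\{1-\frac{(\beta-a)^2}{h_3^2}\Big\}^{\frac\nu2}.$$
Let $B=\{y:ay_1\in[U,U+1],\ y_2,y_3\in[A+2,A+3]\}$. As $U\to\infty$, the logarithm of this ratio on $B$ is
$$\frac{\nu}{2U^2}\{1/\nu-(1-a/\beta)^2+o(1)\},$$
uniformly in $a$, $\nu$ and $h_1$. Fix $U$ so large that the ratio is at most $\gamma^2$ on $B$, for a constant $\gamma<1$.

*The statistic.* Put $\kappa(y)=\{F(y-v)/F(y+v)\}^{1/2}$ for $y\in B$, and
$$\psi(y)=(ay_1y_2y_3)^{1/2}\big\{(\kappa\mathbb I_B)(y-v)+(\kappa^{-1}\mathbb I_B)(y+v)-2\mathbb I_B(y)\big\}.$$
Under a density of the form $F_0(y)(y_1y_2y_3)^{-1/2}$,
$$\mathbb E\psi=a^{1/2}\int_B\{\kappa(y)F_0(y+v)+\kappa(y)^{-1}F_0(y-v)-2F_0(y)\}\,dy.$$
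Under any null law, the triple is independent of the past and $\log F_0$ is affine. The integrand is then non-negative, by the inequality of arithmetic and geometric means. Under the alternative, it is at most $-2(1-\gamma)k_\nu F(y)$.

The boxes $B$ and $B\pm v$ each have volume $1/a$, and on them $a^{-(\nu+1)/2}F$ lies between $e^{-C\nu}$ and $e^{C\nu}$. Thus, for some $D=e^{C\nu}$, the conditional moments under the alternative satisfy
$$|\psi|\le D,\qquad\mathbb E\psi^2\le Da^{\nu/2},\qquad\mathbb E\psi\le-a^{\nu/2}/D.$$
Let $\eta=1/(4D^2)$ and $\omega=a^{\nu/2}/(8D^3)$. The inequality $(1-x)^{-1}\le1+x+2x^2$, valid for $|x|\le1/2$, gives $\mathbb E(1-\eta\psi)^{-1}\le1-\omega$.

*The test.* Split the sample into $J$ triples. Compute $\psi_j$ on those starting with $h_t\le2$, and put $\psi_j=0$ on the others. Let $L=\prod_j(1-\eta\psi_j)$, and reject if $L\ge4$. Under any null law $\mathbb EL\le1$, so the size is at most $1/4$.

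Let $J'$ count the triples starting with $h_t\le2$. Under the alternative, $\mathbb E(L^{-1}e^{\omega J'})\le1$. The recursion for $h_t$ gives $\sup_t\mathbb E(h_t-1)\le\alpha'/(1-\beta-\alpha')\to0$, so $\mathbb P(J'<J/2)\to0$ uniformly in $J$. Hence
$$\mathbb P(L<4)\le4e^{-\omega J/2}+o(1),$$
which is eventually below $1/4$ for $J=\lceil8/\omega\rceil$. □

**Proof of Proposition 4.1.** The function
$$k_\beta(\theta)=2\sum_{k\ge1}\beta^{k-1}\cos k\theta=\frac{2(\cos\theta-\beta)}{1-2\beta\cos\theta+\beta^2}$$
has minimum $-2/(1+\beta)$, attained at $\theta=\pi$. In model (2), $\mathcal K(\theta)=k_\beta(\theta)\mathrm{Id}$. Choosing $\mathcal G=\mathrm{Id}$ gives $a^*\ge(1+\beta)/2$, and evaluating the form in (3) at $xx^\top$ gives the reverse inequality.

In the DCC model, $\mathcal K(\theta)$ multiplies diagonal entries by $c_1k_{\beta_1}(\theta)$ and off-diagonal entries by $c_2k_{\beta_2}(\theta)$. It commutes with signed permutations of the coordinates. Averaging over these, we may restrict (3) to operators of the form
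$$\langle V,\mathcal GV\rangle=\sum_iV_{ii}^2+\sum_{i\ne l}\{(1-\gamma)V_{ii}V_{ll}+\gamma V_{il}^2\},\qquad\gamma\in\mathbb R.$$
Such an operator has eigenvalue $\gamma$ on off-diagonal matrices and on traceless diagonal matrices, and eigenvalue $p-(p-1)\gamma$ on $I$. Feasibility therefore means that $\gamma\ge a\max(s_1,s_2)$ and $p-(p-1)\gamma\ge as_1$. Eliminating $\gamma$ gives the formula. □
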